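# Finite-bit stabilization of nonlinear transport loops with infinitely many unstable modes via shock-generating switched feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bit rate needed to stabilize a linear ODE actuated through a scalar conservation law with nominal delay $D$, whose outflow returns to its inflow with gain $r>1$. The linearized loop has infinitely many unstable eigenvalues, and if the transport is linear, no finite rate gives Lyapunov stability. We prove that the situation changes when the transport speed has a nonzero derivative at the equilibrium, however small. The critical rate for local asymptotic stabilization in the supremum norm is then finite, and it equals the rate of the ODE plus $(\log_2 r)/D$. We assume an exact model without disturbances and a stabilizable ODE with no eigenvalue at a nonzero multiple of $2\pi i/D$. The result is global if the recirculation is linear and the speed has a nowhere vanishing derivative and small variation. The controller injects a square wave whose shocks erase all of the unknown profile except one real number. Its overshoot from small states of size $\delta$ is of order $1/\ln(1/\delta)$, and no finite-rate controller improves this order.

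## 1 Introduction

Predictor feedback treats an input delay as a transport PDE and feeds back the state of that PDE. Koudohode and Bekiaris-Liberis [1] studied this design under quantization of the plant and actuator states, using the zooming technique of [2]. Their quantizer acts at every point of the domain, so each measurement is still a function. This is unavoidable under their assumptions, because a ball of $L^\infty$ cannot be covered by finitely many smaller balls. It is therefore natural to ask when a transport state can be controlled with finitely many bits per unit time, and how many are needed. For a pure delay, the initial profile leaves the domain on its own. The question becomes substantial when the outflow is amplified and returned to the inflow, so that every detail of the profile grows.

For finite-dimensional linear systems, the critical rate is the sum of the positive real parts of the eigenvalues, divided by $\ln 2$ [5, 6]. For smooth finite-dimensional systems with controllable linearization, the local critical rate is that of the linearization [7]. The eigenvalue formula extends to semigroups with a finite-dimensional unstable subspace [8]. The designs for quantized hyperbolic PDEs in [3, 4] use continuous-time measurements. For an amplifying transport loop the eigenvalue sum is infinite, which suggests that finite-rate stabilization is impossible.

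We show that this prediction is correct for linear transport and wrong for transport with amplitude-dependent speed, the type of actuator considered in [9]. Of the unstable eigenvalues $(\ln r+2\pi ik)/D$, $k\in\mathbb Z$, only the real one contributes to the critical rate. Hence the linearization principle for data rates fails for hyperbolic PDEs, and the gap is infinite. We obtain the exact rate and the optimal order of the overshoot, for a stabilizable ODE that does not resonate with the loop. The result is local in general and global for linear recirculation with a weak, strictly convex nonlinearity. We know of no earlier exact data-rate theorem for a nonlinear hyperbolic system.

The controller first drives the plant along a reference that starts and ends at rest, as in Coron's return method [10]. Rarefaction waves push the unknown profile into a shock, until only the position of the shock is unknown. This number and the ODE state are then encoded while zooming in. Shocks were used for controllability in [11], and forced Burgers equations are known to forget their initial data up to the mean [12]. Here the forgetting must be exact, at small amplitude, in an exponentially unstable loop. Compactness of entropy solutions does not suffice for this purpose, since describing them to accuracy $\eta$ takes of order $1/\eta$ bits [13, 14].

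Section 2 presents the system and the design. Section 3 proves stability and Section 4 proves the lower bounds. Section 5 gives the exact rate and an example, and Section 6 concludes.

*Notation:* For $z=(X,u)\in\mathbb R^n\times L^\infty(0,D)$ we set $\|z\|=|X|+\|u\|_\infty$. We write $s^\pm=\max\{\pm s,0\}$ and $\ln^+s=\ln\max\{s,1\}$. We set $H(A)=\sum(\operatorname{Re}\lambda)^+$, summed over the eigenvalues of $A$ with multiplicity. The letter $c$ denotes positive constants that are independent of the initial state and may change from line to line. Statements about traces hold almost everywhere.

## 2 Problem Formulation and Control Design

### 2.1 Linear Systems With a Recirculating Transport Actuator

We consider
$$\dot X(t)=AX(t)+Bu(0,t),\tag{1}$$
$$\partial_t\, g(u(x,t))=\partial_xu(x,t),\qquad 0<x<D,\tag{2}$$
$$u(D,t)=G(u(0,t))+U(t).\tag{3}$$
Here $g\in C^2(\mathbb R)$, $g(0)=0$, $g'(0)=1$, and $g'$ lies between two positive constants. The map $G$ is Lipschitz with $G(0)=0$. We call $a(t)=u(D,t)$ the *inflow* and $b(t)=u(0,t)$ the *outflow*. A signal of amplitude $p$ is delayed by $Dg'(p)$. The plant of [1] is the case $g(p)=p$, $G=0$.

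A *coder-controller of rate $R$* transmits one bit at each time $1/R,2/R,\dots$. Each bit is a function of the present and past states. The input $U$ is locally bounded and measurable, and $U(t)$ depends only on $t$ and the bits received. Thus at most $2^{RT}$ inputs can occur on $[0,T]$. The *overshoot* is
$$\gamma(\delta)=\sup\{\|z(t)\|:\ t\ge0,\ \|z_0\|\le\delta\},$$
and Lyapunov stability means that $\gamma(\delta)\to0$ as $\delta\to0$. We define
$$R^*(r)=\frac1{\ln2}\Big(H(A)+\frac{\ln^+|r|}{D}\Big).\tag{4}$$

The design uses two assumptions.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $2\pi ik/D$ is not an eigenvalue of $A$ for any integer $k\ne0$.

**Assumption 2.** We have $g''>0$ and $|g'-1|\le\theta_0$ on $\mathbb R$, where $\theta_0=\theta_0(A,B,D)\in(0,1/4]$ is given by Lemma 1.

The Hurwitz part of (1) is driven by $b$ and affects nothing else, so it inherits the decay estimates below. We discard it in the rest of Section 2 and in Section 3. Then $(A,B)$ is controllable, $H(A)=\operatorname{tr}A$, and $|e^{-At}|$ grows at most polynomially for $t\ge0$. If $A$ is Hurwitz, no ODE remains and $\theta_0=1/4$.

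### 2.2 Properties of the Transport Equation

Solutions of (2) are entropy solutions [15–17]. Since $g$ is increasing, (2) is an evolution equation both in $t$ and in $D-x$, with the same Kruzhkov inequalities. In particular, solutions have strong traces and attain their inflow. The transit time is bounded below, so (1)–(3) is well posed by the method of steps.

Let
$$h(p)=D\,(g(p)-p),\qquad \ell(s)=\sup_p\,\{ps-h(p)\}.$$
The function $v(y,t)=u(D-Dy,t+Dy)$ solves $v_y+h(v)_t=0$, with $v(0,t)=a(t)$ and $v(1,t)=b(t+D)$. When $g''>0$ and $|g'-1|\le1/4$, the following standard facts hold [15, 17].

**T1 (domain of dependence).** The profile $u(\cdot,t)$ is determined by the inflow on $[t-5D/4,t]$, and $b(t)$ by the inflow on $[t-5D/4,t-3D/4]$. The inflow before a time $s\le t$ may be replaced by the profile $u(\cdot,s)$. Solutions are bounded by the supremum of the data that determine them.

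**T2 (contraction).** Two solutions satisfy
$$\int_s^t|b-\tilde b|\le\int_{s-5D/4}^{t-3D/4}|a-\tilde a|.\tag{5}$$
The contribution of times before $s$ may be replaced by $\|g(u(\cdot,s))-g(\tilde u(\cdot,s))\|_{L^1}$.

**T3 (Lax–Oleinik formula).** If $\mathbf a$ is a primitive of the inflow, then
$$b(t+D)=\frac{d}{dt}\min_s\,\{\mathbf a(s)+\ell(t-s)\},\tag{6}$$
and for almost every $t$ the minimizer is $s=t-h'(b(t+D))$. The function $\ell$ is convex, nonnegative, and infinite outside $[-D/4,D/4]$. It satisfies $\ell(0)=0$ and $\ell'(h'(p))=p$.

**Lemma 1.** *Let $g''>0$ and $|g'-1|\le\theta\le1/4$.*

*(i) There is $\theta_0(A,B,D)>0$ with the following property. If $\theta\le\theta_0$, then for every $Y\in\mathbb R^n$ some inflow $V_Y$, supported in $[0,D]$ and bounded by $c|Y|$, drives (1), (2) from rest to the state $(Y,0)$ at time $3D$.*

*(ii) Suppose that $a=\bar a+e$ on $[t-5D/4,t-3D/4]$, with $|\bar a|\le p$ and $\|e\|_{L^1}\le\eta$ there. If $p$ and $\eta$ are small enough, then $|b(t)|\le p+c\sqrt\eta$.*

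*(iii) Suppose that $a$ and $\tilde a$ both differ from a constant $p>0$ by less than $h(p)$ in $L^1(t-2D,t)$. Then the upper limit $t-3D/4$ in (5) can be replaced by $t-D$.*

*Proof.* (i) For $y\in\mathbb R^n$ take $a(t)=B^\top e^{A^\top(2D-t)}y$ on $[0,D]$ and zero elsewhere. The profile vanishes at time $3D$ by T1. The map $\Phi(y)=X(3D)$ is continuous by T2. For a pure delay it would equal $Wy$, where $W$ is an invertible Gramian.

The minimum in (6) differs from $\mathbf a(t)$ by at most $\theta D\|a\|_\infty$, and the two agree at $t=-D$ and $t=2D$. Integration by parts gives $|\Phi(y)-Wy|\le c\theta|y|$, with $c$ depending only on $(A,B,D)$. If $c\theta|W^{-1}|\le1/2$, the map $y\mapsto y-W^{-1}(\Phi(y)-Y)$ sends the ball of radius $2|W^{-1}Y|$ into itself. Brouwer's theorem gives a point of this ball with $\Phi(y)=Y$.

(ii) Suppose that $b(t)>p$. Comparing the minimizer $t-D-h'(b(t))$ with the point $t-D-h'(p)$ gives
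$$\int_p^{b(t)}(y-p)\,h''(y)\,dy\le\eta.$$
This proves the upper bound, since $h''$ is bounded below near zero. The lower bound is symmetric.

(iii) On $[t-2D,t]$ write $\mathbf a(s)=ps+\varphi(s)$, where the oscillation of $\varphi$ is less than $h(p)$. Consider (6) at a time $\tau\in[t-5D/4,t-D]$. A point $s>\tau$ costs at least $p\tau+\varphi(s)$. The point $s'=\tau-h'(p)$ costs $p\tau-h(p)+\varphi(s')$, which is less. For earlier $\tau$, every minimizer is at most $\tau+D/4<t-D$.

Hence, for both inflows and all $\tau\le t-D$, the minimizers do not exceed $t-D$. Replace both inflows after $t-D$ by one constant larger than their suprema. This only increases the primitives, so the outflows up to time $t$ are unchanged. Now apply (5). ∎

### 2.3 Switched Feedback Law Using Finitely Many Bits

The law has three stages. Its constants $K,K',\mu_*,c_1,c_2,c_3,T,M_1$ depend only on the plant and on $R$, and they are fixed in Section 3.

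**Stage 1: magnitude.** Set $U=0$. The coder sends $j=\lceil\log_2\|z_0\|\rceil$ as a sign and binary digits, each with a flag saying whether more follow. If $z_0=0$, the word never ends. Otherwise it arrives at a time $t_0\le c(1+\ln(1+|j|))$.

By T1, open-loop solutions satisfy $\|z(t)\|\le c_0e^{\omega t}\|z_0\|$ for some $c_0\ge1$ and $\omega\ge0$. The controller therefore knows the bound $\mu=c_0e^{\omega t_0}2^j$ for $\|z\|$ on $[0,t_0]$. For small $z_0$,
$$\|z_0\|\le\mu\le\|z_0\|^{1/2}.\tag{7}$$

From $t_0$ on, the controller selects a reference inflow $\bar a$. It computes the outflow $\bar b$ that $\bar a$ produces in (2), starting from the zero profile at $t_0$.

**Stage 2: erasure.** Let $\varepsilon=K/\ln(1/\mu)$ if $\mu\le\mu_*$, and $\varepsilon=K'\mu$ otherwise. Define
$$\sigma=\tfrac13\min\{h'(\varepsilon/2),-h'(-\varepsilon/2)\},\qquad N=\Big\lceil\frac D{2\sigma}\Big\rceil,\qquad E=c_1^N\mu,\tag{8}$$
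and $t_1=t_0+(N+11)D$. Note that $\sigma\le D/12$. Let $\bar X$ solve (1) with input $\bar b$ and $\bar X(t_0)=0$. On $[t_0,t_1)$ the reference consists of four consecutive pieces:

1. The inflow $V_{Y_1}$, for time $3D$. We take $Y_1=0$ if $\mu>\mu_*$. Otherwise $Y_1$ is chosen in Step 5 of the proof of Lemma 2.
2. $N+3$ periods of a $D$-periodic square wave, equal to $-\varepsilon$ on the first half of each period and $+\varepsilon$ on the second.
3. Zero, for time $2D$.
4. The inflow $V_{Y_2}$, for time $3D$, with $Y_2$ chosen so that $\bar X(t_1)=0$.

The input is
$$U(t)=\bar a(t)-G(\bar b(t)),\qquad t_0\le t<t_1.\tag{9}$$

The outcome of this stage will belong to a one-parameter family. Put $t_*=t_1-9D/2$ and
$$m=\frac D2+\frac{h(\varepsilon)-h(-\varepsilon)}{2\varepsilon},\qquad r_\varepsilon=\frac{G(\varepsilon)-G(-\varepsilon)}{2\varepsilon},\qquad \xi=\int_{t_*-3D}^{t_*-2D}(a-\bar a).$$
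For $\zeta\in[-E,E]$ define $a^\zeta$ on $[t_*-2D,t_*)$ by
$$(a^\zeta-\bar a)\big(t_*-(2-i)D+\tau\big)=2\varepsilon r_\varepsilon\Big(\mathbf 1_{\{\tau<m+r_\varepsilon^{\,i}\zeta/(2\varepsilon)\}}-\mathbf 1_{\{\tau<m\}}\Big),\tag{10}$$
for $0\le\tau<D$ and $i=0,1$. For $t\ge t_*$, let $a^\zeta,b^\zeta$ be the inflow and outflow obtained by continuing (2), (3) with the applied input $U$. By T1, the controller can compute $b^\zeta(t)$ from its own inputs up to time $t-3D/4$.

**Stage 3: zooming in.** Let $s_k=t_1+kT$ and $J_k=[s_k,s_{k+1})$. Set
$$\eta_k=c_2E\,2^{-k},\qquad \mu_k=c_3\eta_k,$$
and let $p_k>0$ solve $h(p_k)=2\eta_k$. At time $s_k$ the controller holds an interval $\Xi_k$ with midpoint $\hat\xi_k$, and a vector $\hat X_k$. Initially $\Xi_0=[-E,E]$ and $\hat X_0=0$.

On $J_k$ the reference $\bar a$ equals $p_k$ for time $T-5D$, then zero for time $2D$, then $V_Y$ for time $3D$. The vector $Y$ is chosen so that
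$$e^{AT}\hat X_k+\int_{J_k}e^{A(s_{k+1}-t)}B\,\bar b(t)\,dt=0.\tag{11}$$
The input is
$$U(t)=\bar a(t)-G\big(b^{\hat\xi_k}(t)\big),\qquad t\in J_k.\tag{12}$$
During $J_k$ the coder divides $\Xi_k$ into $M_1$ equal intervals and sends the index of one, $\Xi_{k+1}$, that contains $\xi$. It also sends
$$\hat X_{k+1}=\mu_k\,q\!\left(\frac{e^{AT}(X(s_k)-\hat X_k)}{\mu_k}\right).\tag{13}$$
Here $q$ selects a nearest point of a maximal $\frac14$-separated subset of $e^{AT}\mathbb B$, where $\mathbb B$ is the unit ball. Comparing volumes shows that the number $M_2$ of values of $q$ satisfies
$$M_2\le(8+|e^{-AT}|)^n\,e^{H(A)T}.\tag{14}$$

## 3 Stability of the Switched Controller Above the Critical Rate

**Theorem 1.** *Consider (1)–(3) under Assumptions 1 and 2. Let $\rho$ be a Lipschitz constant of $G$ and let $R>R^*(\rho)$. Then the constants of Section 2.3 can be chosen so that the law is a coder-controller of rate $R$ with the following properties. For every $z_0\in\mathbb R^n\times L^\infty(0,D)$ the closed loop has a unique solution. This solution tends to zero exponentially and satisfies*
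$$\|z(t)\|\le\beta(\|z_0\|,t)$$
*for a fixed function $\beta$ of class $\mathcal{KL}$. Moreover, for some $c>0$ and $\delta_0\in(0,1)$,*
$$\|z(t)\|\le\frac{c}{t+\ln(1/\|z_0\|)},\qquad t\ge0,\quad 0<\|z_0\|\le\delta_0.\tag{15}$$

The proof uses two lemmas. Lemma 2 shows that Stage 2 reduces the unknown profile to the number $\xi$. Lemma 3 shows that Stage 3 halves the remaining errors in each period.

**Lemma 2.** *The constants $c_1,K,\mu_*,K'$ can be chosen so that the following hold.*

*(a) $\int_{t_0}^{t_1}(|a-\bar a|+|b-\bar b|)\le E$, and $|X-\bar X|\le E$ on $[t_0,t_1]$.*

*(b) $|\xi|\le E$, and $a=a^\xi$ for $t\ge t_*-2D$.*

*(c) If $\mu\le\mu_*$, then $E\le\sqrt\mu$, $N\le c\ln(1/\mu)$, and $\|z\|\le c\varepsilon$ on $[t_0,t_1]$.*

*Proof.* **Step 1: choice of constants.** By (9), the error $e=a-\bar a$ satisfies
$$e=G(b)-G(\bar b)\quad\text{on }[t_0,t_1].\tag{16}$$
By T2, the function $I(t)=\int_{t_0}^t|b-\bar b|$, taken as zero before $t_0$, satisfies
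$$I(t)\le\tfrac54D\mu+\rho I(t-3D/4).$$
The stage has length $(N+11)D$. Iteration and variation of constants give (a), with $c_1>1$ depending only on the plant.

Shift time so that the first jump of the square wave from $-\varepsilon$ to $+\varepsilon$ occurs at $0$. The wave then occupies $[-D/2,(N+5/2)D]$, and $t_*=(N+3)D$. We arrange that
$$E\le\varepsilon\sigma/4,\qquad |e|\le\varepsilon/4\ \text{ on }[-\sigma,\sigma].\tag{17}$$
The outflow on $[-\sigma,\sigma]$ is determined by the inflow on $[-4D/3,-2D/3]$, where $\bar a=0$. Hence $\bar b=0$ and $|e|\le\rho|b|$ on $[-\sigma,\sigma]$.

For $\varepsilon\le1$ we have $\sigma\ge c\varepsilon$, and so $N\le c/\varepsilon$. Choose $K$ so large that $c_1^N\le\mu^{-1/2}$ whenever $\varepsilon=K/\ln(1/\mu)\le1$. Then $E\le\sqrt\mu$, and Lemma 1(ii) gives $|e|\le c\mu^{1/4}$ on $[-\sigma,\sigma]$. Thus (17) holds for $\mu\le\mu_*$ if $\mu_*$ is small.

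For $\mu>\mu_*$ take $K'\ge1/\mu_*$, so that $\varepsilon\ge1$. Then $\sigma$ is bounded below and $N$ above, independently of $K'$, and hence $E\le c\mu$. Since $Y_1=0$, the input vanishes up to time $-D/2$, so $|e|\le c\mu$ on $[-\sigma,\sigma]$. Thus (17) holds if $K'$ is large.

**Step 2: decomposition of the outflow.** Let $\varphi$ be a primitive of $e$, extended by constants outside the stage. Its oscillation is at most $E$. The square wave has the primitive $\min_{k\in\mathbb Z}\varepsilon|s-kD|$. Exchanging the two minima in (6), we obtain, for $-D/4\le t\le(N+2)D$,
$$b(t+D)=F'(t),\qquad F=\min_kF_k,\qquad F_k(t)=\min_s\{\varepsilon|s-kD|+\varphi(s)+\ell(t-s)\}.\tag{18}$$
The same formula with $\varphi=0$ gives $\bar b$. In that case $F_k(t)=\psi(t-kD)$, where
$$\psi(t)=\max_{|p|\le\varepsilon}\{pt-h(p)\}.$$
The function $\psi$ is convex, has minimum $\psi(0)=0$, and equals $\varepsilon|t|-h(\pm\varepsilon)$ for $\pm t\ge D/4$.

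Since $0\le h(\pm\varepsilon)\le\varepsilon D/4$, we have $|m-D/2|\le D/8$, and so $[m-\sigma,m+\sigma]\subset[D/4,3D/4]$. The function $\psi(t-D)-\psi(t)$ is nonincreasing on $[0,D]$ and equals $2\varepsilon(m-t)$ on $[m-\sigma,m+\sigma]$. Also $\psi(\pm D)\ge3\varepsilon D/4$.

The differences $F_k-F_{k'}$ deviate from their values for $\varphi=0$ by at most $E\le\varepsilon\sigma/4$. It follows that
$$F=\min\{F_0,F_1\}\text{ on }[0,D],\qquad F=F_0\text{ on }[0,m-\sigma],\qquad F=F_1\text{ on }[m+\sigma,D].\tag{19}$$
The same holds after translation by any multiple of $D$.

**Step 3: location of the minimizers.** Call $k$ *good* if $|e|\le\varepsilon/4$ on $[kD-\sigma,kD+\sigma]$. By (17), $k=0$ is good, and every good $k$ satisfies
$$|\varphi(s)-\varphi(kD)|\le\tfrac\varepsilon4|s-kD|\quad\text{for all }s.$$
We claim that, for good $k$ and $t\ge0$, every minimizer defining $F_k(kD+t)$ lies in $kD+[0,(t-2\sigma)^+]$.

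By translation, take $k=0$. A point $s<0$ is worse than $0$, because $\varepsilon|s|+\varphi(s)>\varphi(0)$ and $\ell(t-s)\ge\ell(t)$.

Now let $s>(t-2\sigma)^+$ have finite cost, and replace it by $s-d$ with $d=\min\{s,\sigma\}$. The term $\varepsilon|s|$ decreases by $\varepsilon d$. The term $\varphi$ increases by at most $\varepsilon d/4$, by (17) if $d=\sigma$ and by goodness if $d=s$. The term $\ell$ increases by at most $\varepsilon d/2$, because $t-s+d\le3\sigma\le h'(\varepsilon/2)$. So $s$ is not a minimizer, and the claim follows.

The claim also applies to $\varphi=0$. Therefore, for good $k$ and $w\ge0$,
$$e=0\text{ on }kD+[0,w]\quad\Longrightarrow\quad F_k(kD+t)=\varphi(kD)+\psi(t)\ \text{ for }0\le t\le w+2\sigma.\tag{20}$$
The mirror statement holds to the left of $kD$.

**Step 4: erasure.** We show by induction that, for $0\le k\le N+2$, the index $k$ is good and
$$e=0\quad\text{on }kD+\big[-\min\{2k\sigma,D-m-\sigma\},\ \min\{2k\sigma,m-\sigma\}\big].\tag{21}$$
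This holds for $k=0$. Suppose it holds for some $k\le N+1$. By (18)–(20), $b=\bar b$ on the interval in (21) with index $k+1$. By (16), $e$ vanishes there. That interval contains the $\sigma$-neighborhood of $(k+1)D$, so $k+1$ is good.

Since $2N\sigma\ge D$, we have $e=0$ on $kD+[m+\sigma-D,m-\sigma]$ for $k=N,N+1,N+2$. Let $\xi_k=\varphi((k+1)D)-\varphi(kD)$, so that $\xi_N=\xi$ and $|\xi_k|\le E$. For $k=N,N+1$, relations (19) and (20) give
$$F(kD+t)=\varphi(kD)+\min\{\psi(t),\ \psi(t-D)+\xi_k\},\qquad0\le t\le D.$$
So the outflow on the next period equals $\bar b$, except that its jump from $\varepsilon$ to $-\varepsilon$ is moved from $m$ to $m+\xi_k/(2\varepsilon)$. By (16), this gives $\xi_{N+1}=r_\varepsilon\xi$ and formula (10) with $\zeta=\xi$. Together with T1, this proves (b).

**Step 5: size of the excursion.** Let $\mu\le\mu_*$. On $[D,(N+3)D]$ the reference outflow is the derivative of the periodic function $\min_k\psi(t-kD)$. It has zero mean and is bounded by $\varepsilon$. Let $\hat b_k$ be its Fourier coefficients. By Assumption 1 and the Cauchy–Schwarz inequality,
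$$X_{\rm per}(t)=\sum_{k\ne0}\Big(\frac{2\pi ik}{D}I-A\Big)^{-1}B\,\hat b_k\,e^{2\pi ikt/D}$$
is a periodic solution of (1) for this input, with $|X_{\rm per}|\le c\varepsilon$.

The reference profile vanishes at time $-D/2$, so $\bar b$ on $[-D/2,D]$ does not depend on $Y_1=\bar X(-D/2)$. Choose $Y_1$ so that $\bar X(D)=X_{\rm per}(D)$. Then $|Y_1|\le c\varepsilon$, and $\bar X=X_{\rm per}$ on $[D,(N+3)D]$. The rest of the stage has fixed length, so $\bar X$, $Y_2$, $\bar a$ and $\bar b$ are all bounded by $c\varepsilon$.

Finally, $|b|\le c\varepsilon$ during the first $2D$ time units of the stage by T1. Afterwards the same bound follows from Lemma 1(ii), since $\sqrt E\le c\varepsilon$. Now (16), T1 and (a) give (c). ∎

**Lemma 3.** *The constants $T,M_1,c_2,c_3$ can be chosen so that the messages of Stage 3 fit into the channel and, for all $k\ge0$,*
$$\|a^\zeta-\bar a\|_{L^1(J_k)}\le\eta_k\quad(\zeta\in\Xi_k),\qquad|X(s_k)-\hat X_k|\le\mu_k.\tag{22}$$

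*Proof.* Fix $\kappa>(\ln^+\rho)/D$ with $\kappa+H(A)<R\ln2$, and let $T\ge7D$. For two parameters $\zeta,\zeta'$ put
$$\Delta(t)=\int_{t_*-2D}^t|a^\zeta-a^{\zeta'}|.$$
By (10), $\Delta(t_*)\le(\rho+\rho^2)|\zeta-\zeta'|$. Both solutions have the same input, so T2 gives
$$\Delta(t)\le\Delta(t_*)+\rho\,\Delta(t-3D/4),\qquad t\ge t_*.\tag{23}$$
Hence $\Delta(s_0)\le C_0|\zeta-\zeta'|$ and $\Delta(s_{k+1})\le C_T\Delta(s_k)$. Here $C_0$ depends only on $\rho$, and $C_T$ only on $\rho$ and $T/D$.

Suppose that the sharper inequality
$$\Delta(t)\le\Delta(t_*)+\rho\,\Delta(t-D),\qquad s_k+2D\le t\le s_{k+1}-5D,\tag{24}$$
also holds. Iterating it, and using (23) on the remaining $7D$ time units, gives $\Delta(s_{k+1})\le\Lambda\Delta(s_k)$. Here $\Lambda=C_1e^{\kappa T}$, with $C_1$ independent of $T$.

Set $M_1=\lceil2\Lambda\rceil$. By (14), we can fix $T$ so large that $\lceil\log_2(M_1M_2)\rceil\le\lfloor RT\rfloor$, and then the messages fit. Set $c_2=\max\{1,2C_0C_T\}$.

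We prove by induction that
$$\Delta(s_k)\le C_0\Lambda^k|\zeta-\zeta'|\qquad\text{for all }\zeta,\zeta'\in\Xi_k.$$
This holds for $k=0$. Assume it for $k$. The interval $\Xi_k$ has length $2EM_1^{-k}$, so $\Delta(s_{k+1})\le C_T\Delta(s_k)\le\eta_k$. By (12), $a^{\hat\xi_k}=\bar a$ on $J_k$. Taking $\zeta'=\hat\xi_k$ gives the first bound in (22).

Consequently, on $[s_k,s_{k+1}-5D]$ every $a^\zeta$ with $\zeta\in\Xi_k$ differs from $p_k$ by less than $h(p_k)$ in $L^1$. Lemma 1(iii) gives (24), which completes the induction.

By construction $\xi\in\Xi_k$, and $a=a^\xi$ by Lemma 2(b). The bounds just proved, together with Lemma 2(a) when $k=0$, give
$$\|a^\zeta-\bar a\|_{L^1(s_k-2D,\,s_{k+1})}\le3\eta_k,\qquad\zeta\in\{\xi,\hat\xi_k\}.\tag{25}$$
Thus $\|b-\bar b\|_{L^1(J_k)}\le3\eta_k$ by T2, and (11) yields
$$\big|X(s_{k+1})-e^{AT}(X(s_k)-\hat X_k)\big|\le3|B|e^{|A|T}\eta_k.$$
Set $c_3=\max\{1,12|B|e^{|A|T}\}$. Then $|X(s_0)|\le E\le\mu_0$. If $|X(s_k)-\hat X_k|\le\mu_k$, then (13) gives
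$$|X(s_{k+1})-\hat X_{k+1}|\le\mu_k/4+\mu_k/4=\mu_{k+1}.$$
This proves (22). ∎

*Proof of Theorem 1.* Between transmissions the input is a known, locally bounded function. The method of steps therefore gives a unique solution. If $z_0=0$, this solution is zero.

Suppose that $\eta_k$ is below a small fixed threshold. Then $p_k\le c\sqrt{\eta_k}$ and $|\hat X_k|\le c\eta_k$. Since $\bar a=0$ on $[s_k-2D,s_k]$, Lemma 1(i) gives $|\bar a|\le c\sqrt{\eta_k}$ on $[s_k-2D,s_{k+1}]$. By (25) and Lemma 1(ii), both $b$ and $b^{\hat\xi_k}$ are bounded by $c\sqrt{\eta_k}$ on $J_k$. Then (3), (12) and (22) give
$$|X(t)|+|a(t)|+|b(t)|\le c\sqrt{\eta_k},\qquad t\in J_k.\tag{26}$$
By T1, $\|u(\cdot,t)\|_\infty\le c\sqrt{\eta_k}$ on $J_{k+1}$. This proves exponential convergence.

Let $\|z_0\|\le\delta_0$ with $\delta_0$ small, and put $L=\ln(1/\|z_0\|)$. By (7) and Lemma 2(c), $t_1\le cL$ and $\|z\|\le c/L$ on $[0,t_1]$. Also $\sqrt{\eta_0}\le c\|z_0\|^{1/8}\le c/L$, so (26) holds for every $k$. Hence
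$$\|z(t)\|\le\frac cL\,2^{-(t-t_1)^+/(2T)},$$
which implies (15).

Initial states with $\delta_0\le\|z_0\|\le\delta_1$ produce only finitely many values of $j$. For each of them, $\varepsilon$, $E$ and $t_1$ are fixed, and so is the first $k$ from which (26) applies. Up to that period the reference is uniformly bounded. By T1, (9) and (12), the largest of the inflows $a$ and $a^\zeta$ is multiplied by at most $2\rho$, up to a bounded additive term, in each time step $3D/4$. These solutions are therefore uniformly bounded and converge uniformly. Together with (15), this gives uniform global stability and uniform global attractivity, which is equivalent to the $\mathcal{KL}$ estimate. ∎

## 4 Lower Bounds on the Rate and the Overshoot

Assumptions 1 and 2 are not needed in this section. Let $\theta(\nu)=\max_{|p|\le\nu}|g'(p)-1|$.

**Theorem 2.** *Let $G$ be $C^1$ near zero, with $r=G'(0)$. Suppose that some coder-controller of rate $R<\infty$ makes the origin of (1)–(3) Lyapunov stable.*

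*(i) If $r\ge-1$, then $R\ge R^*(r)$.*

*(ii) If $r>1$, then for some $c>0$ and all small $\delta>0$,*
$$\theta(\gamma(\delta))\ge\frac c{\ln(1/\delta)}.\tag{27}$$
*In particular $\gamma(\delta)\ge c'/\ln(1/\delta)$ for some $c'>0$, and $g$ is not linear on any neighborhood of zero.*

Thus, for $r>1$, linear transport cannot be stabilized at any finite rate. For nonlinear transport, no finite-rate controller achieves a power-type bound $\gamma(\delta)\le c\delta^\alpha$ with $\alpha>0$.

The proof rests on the following lemma. For $r>1$, fix $\nu_0>0$ such that $\theta(\nu_0)\le1/2$ and $G'>1$ on $[-\nu_0,\nu_0]$. For $\nu\le\nu_0$ put
$$\alpha(\nu)=\frac{\ln\min_{|p|\le\nu}G'(p)}{D\,(1+\theta(\nu))}.$$
Then $\alpha(\nu)\ge\alpha(\nu_0)>0$, and $\alpha(\nu)\to(\ln r)/D$ as $\nu\to0$.

**Lemma 4.** *Let $r>1$. Let $u,\tilde u$ solve (2), (3) with the same input, and let both be bounded by $\nu\le\nu_0$ on $[0,T]$. Suppose that $\tilde u_0-u_0$ equals a constant $\zeta>0$ either on all of $[0,D]$, or on a subinterval of length $8w$ with $\theta(\nu)T<w/2$. Then*
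$$\zeta\le Ce^{-\alpha(\nu)T},$$
*where $C$ does not depend on $\nu$, $w$ or $T$.*

*Proof.* Write $\theta=\theta(\nu)$ and $y=g(\tilde u)-g(u)$. Then $\tilde u-u=vy$ for a function $v$ with $v\ge1/(1+\theta)$ and $|v-1|\le2\theta$. Let $\chi(x,t)\ge0$ be Lipschitz and $D$-periodic in $x$. The weak form of (2) gives
$$\frac d{dt}\int_0^D\chi e^{-\lambda x}y\,dx=\chi(0,t)\big[e^{-\lambda D}(\tilde a-a)-(\tilde b-b)\big]+\int_0^De^{-\lambda x}(\chi_t-v\chi_x+\lambda v\chi)\,y\,dx.\tag{28}$$
By Kruzhkov's inequality, (28) holds with "$\le$" when $y$, $\tilde a-a$ and $\tilde b-b$ are replaced by their negative parts. Note that $\tilde a-a=G(\tilde b)-G(b)$.

Consider the case of a subinterval. Let $d(x)$ be the distance from $x$ to its center, modulo $D$. First take
$$\chi=(4w-d(x+t)-2\theta t)^+,\qquad e^{\lambda D}=\max_{|p|\le\nu}G'(p).$$
Then $\chi_t-v\chi_x\le0$, and the boundary term for the negative parts is nonpositive. Gronwall's inequality shows that $y\ge0$ wherever $d(x+t)<4w-2\theta t$.

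Next take
$$\chi=\chi_0(d(x+t)-2\theta t),\qquad e^{\lambda D}=\min_{|p|\le\nu}G'(p),$$
where $\chi_0$ is Lipschitz and nonincreasing, equals $1$ up to $w$, and vanishes from $2w$ on. Since $\theta T<w/2$, the support of $\chi$ lies in the region where $y\ge0$. Now $\chi_t-v\chi_x\ge0$ and the boundary term in (28) is nonnegative.

Hence $Q(t)=\int_0^D\chi e^{-\lambda x}y\,dx$ satisfies $\dot Q\ge\alpha(\nu)Q$. Since $Q(0)\ge c\zeta w$ and $Q(T)\le24\nu_0w$, the claim follows. For the whole interval, use $\chi=1$ in both steps. ∎

*Proof of Theorem 2.* Take $\delta$ so small that $\nu=\gamma(\delta)$ is finite, and at most $\nu_0$ if $r>1$.

(i) Fix $u_0$ with $\|u_0\|_\infty\le\delta/2$. Let $X_0$ range over the ball of radius $\delta/2$ in the unstable subspace of $A$. For a fixed input, the outflow does not depend on $X_0$. So the vectors $X_0$ with $|X(T)|\le\nu$ fill a volume of at most $ce^{-H(A)T}$. At least $ce^{H(A)T}$ inputs therefore occur on $[0,T]$ for this $u_0$. Letting $T\to\infty$ proves the claim for $|r|\le1$.

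If $r>1$, let $u_0$ range over constants in $[0,\delta/2]$ with spacing $2Ce^{-\alpha(\nu)T}$. By Lemma 4, two different constants cannot share an input. Hence
$$2^{RT}\ge c\,e^{(H(A)+\alpha(\nu))T},$$
with $c$ independent of $T$. Let $T\to\infty$ and then $\delta\to0$.

(ii) Let $\alpha_0=\alpha(\nu_0)$ and fix an integer $M>2R\ln2/\alpha_0$. Put
$$w=\frac D{8M},\qquad T=\frac2{\alpha_0}\ln\frac{2C}\delta.$$
Take $X_0=0$ and divide $[0,D]$ into $M$ equal cells. On each cell let $u_0$ be a constant from a grid in $[0,\delta]$ with spacing $2Ce^{-\alpha_0T}=\delta e^{-\alpha_0T/2}$.

There are at least $e^{M\alpha_0T/2}>2^{RT}$ such profiles, so two of them share an input on $[0,T]$. On some cell they differ by more than $Ce^{-\alpha(\nu)T}$. Lemma 4 then forces $\theta(\nu)T\ge w/2$, which is (27). The last assertions follow because $\theta(\nu)\le c\nu$ for small $\nu$, while $\theta$ vanishes near zero if $g$ is linear there. ∎

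## 5 The Exact Rate and an Example

**Theorem 3.** *Let Assumption 1 hold, let $g''(0)\ne0$, and let $G$ be $C^1$ near zero with $r=G'(0)$.*

*(i) For every $R>R^*(r)$, some coder-controller of rate $R$ makes the origin locally asymptotically stable, with estimate (15).*

*(ii) If $r\ge-1$, the infimum of the rates that allow local asymptotic stabilization is $R^*(r)$. If in addition Assumption 2 holds and $G(p)=rp$, the infimum for global asymptotic stabilization is also $R^*(r)$.*

*Proof.* Changing the signs of $X$, $u$ and $U$ if necessary, assume $g''(0)>0$. Choose $\rho>|r|$ with $R>R^*(\rho)$. Modify $g$ and $G$ outside a small neighborhood of zero so that $g''>0$, $\int_{\mathbb R}g''\le\theta_0$, and $G$ is $\rho$-Lipschitz. Theorem 1 applies to the modified plant.

By (15), solutions with small initial states stay in that neighborhood, so they also solve the original equations. This proves (i). Part (ii) follows from (i), Theorem 2(i), and Theorem 1 with $\rho=|r|$. ∎

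**Example.** Take the matrices and the delay of the example in [1], and add recirculation and nonlinear transport:
$$A=\begin{bmatrix}-1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad D=1,\quad G(p)=2p,\quad g(p)=p+\vartheta\big(\sqrt{1+p^2}-1\big).$$
The linearization is the same for every $\vartheta\in[0,1)$. Its unstable eigenvalues are $1$ and $\ln2+2\pi ik$, $k\in\mathbb Z$.

For $\vartheta=0$, no finite rate gives Lyapunov stability. For every $\vartheta\in(0,1)$, the local critical rate is $1+1/\ln2\approx2.44$ bits per unit time. For $0<\vartheta\le\theta_0$ this is also the global critical rate. In that case, the number $N$ of periods needed to erase the profile with amplitude $\varepsilon$ is
$$N=\Big\lceil\frac{3\sqrt{4+\varepsilon^2}}{2\vartheta\varepsilon}\Big\rceil.$$
Weakening the nonlinearity lengthens the erasure at a given amplitude, but it does not change the critical rate.

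## 6 Conclusions and Future Work

An amplifying transport loop with amplitude-dependent speed can be stabilized at a finite bit rate, although its linearization cannot. Under Assumption 1, for $g''(0)\neq0$ and $r>1$, the local critical rate is (4). Above that rate, the optimal overshoot is of order $1/\ln(1/\delta)$.

Several questions remain open. For $r<-1$ we prove that every rate above (4) suffices, but not that (4) is necessary. We do not know whether the nonresonance condition can be removed. The design uses an exact model, and we make no claim of robustness to disturbances or parameter errors. Networks and systems of conservation laws, where waves interact, would require a different erasure argument.
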